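\documentclass[11pt,a4paper]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\wh}{\widehat}
\title{\bfseries Efficient Prediction-Powered Regression without Finite-Sample Harm:
A Dimension Threshold under Known Noise Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Efficient prediction-powered estimators are asymptotically no worse than least squares, but learning their correction can increase finite-sample risk. We determine when this cost can be avoided for a linear projection with $d$ coefficients. We assume a known positive lower bound on the conditional response variance and a known upper bound on the conditional third absolute moment about some linear function. The mean may be nonlinear, the errors heteroskedastic and non-Gaussian, and the predictions arbitrary. For $d\ge3$, we construct an estimator whose mean squared error is at most that of least squares for every linear contrast, at every sample size and every law in this model. It also attains the semiparametric efficiency bound whenever the covariates are continuous with eight moments. For $d\le2$, no estimator has both properties. Without the upper moment bound, none has both in any dimension. The construction exchanges labeled and unlabeled rows to obtain a Stein-type gain that survives misspecification, and uses this gain to pay for validating the predictions. It is an existence result: the guaranteed finite-sample gain is small.
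\end{abstract}

\section{Introduction}

A study with few measured outcomes often has predictions for many more units. Prediction-powered inference (PPI) combines the two sources without assuming that the predictions are accurate \citep{ppi}. When the correction is suitably tuned, the asymptotic variance is never larger than that of the supervised estimator \citep{ppipp}. This guarantee does not carry over to a fixed sample size. For mean estimation, \citet{mani} calculate the cost of tuning exactly and show that weak predictions make PPI++ worse than the sample mean.

\citet{cbz} observe that regression offers an additional resource. The labeled and unlabeled Gram matrices differ in every realized sample, and an estimator can use this difference without changing its first-order limit. Their complete moment criterion and its covariance-calibrated version, CC-PPI, reduce risk in structured Gaussian linear designs with low noise and nearly correct predictions. Their experiments show that the gains can reverse. They leave open the treatment of broader designs and the construction of an adaptive rule whose cost does not exceed its gain. The underlying question is whether any efficient prediction-powered estimator can be guaranteed to do no harm.

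We answer this question for linear projections under known lower and upper bounds on the noise. With three or more coefficients, such an estimator exists. Its guarantee holds separately for every contrast and needs neither a correct linear model nor knowledge of the covariate law. With one or two coefficients, no such estimator exists. The upper bound on the noise cannot be dropped in any dimension.

The closest connection is the ancillarity paradox of \citet{brown}. In a normal linear model with centered normal covariates and at least two slopes, the least-squares intercept is inadmissible. \citet{spiess} obtains an unbiased improvement for an exogenous treatment with at least three normal controls. Both results assume a correct linear model, where unlabeled covariates give no first-order gain. Under misspecification the covariates are no longer ancillary \citep{buja}, and the semi-supervised improvements of \citet{cc} and \citet{azriel} are asymptotic. The difficulty in joining these two lines of work is a difference in order. At a large coefficient $\beta$, a Stein-type correction has size $\|\beta\|^{-1}$ and gains only $\|\beta\|^{-2}$. Its covariance with the approximation error can therefore exceed its gain. Our main step cancels this term exactly, for every response vector.

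Several ingredients are borrowed. The shrinkage field is that of \citet{stein}. Determinant weights, which make least squares polynomial in the data, underlie volume sampling \citep{dwh}. Protecting one benchmark at very small cost while competing with others is a familiar idea in online learning \citep{evendar}. The impossibility proofs use the method of \citet{blyth}, in the form of \citet{bh}, and rare observations as in \citet{bs}.

Section~\ref{sec:method} constructs the estimator. Section~\ref{sec:theory} states its risk and efficiency properties, and Section~\ref{sec:limits} gives the impossibility results. All proofs are in the Supplementary Material.

\section{Exchange and Validation Corrections}\label{sec:method}

\subsection{Data and model}

Let $Z=(X,F)$ consist of covariates $X\in\mathcal X$ and a prediction $F\in\R$. The set $\mathcal X$ is either $\R^d$ or, when there is an intercept, the hyperplane on which the first coordinate is one. The prediction may be a fixed function $f(X)$ or may use other features. We observe $n$ iid copies of $(Z,Y)\sim P$ and $N$ further independent copies of $Z$. Assume that $X$ and $Y$ have finite second moments and that $\Sigma_P=E(XX^\top)\succ0$. The target and the least-squares influence function are
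\[
 \beta_P=\Sigma_P^{-1}E(XY),\qquad \psi_P=\Sigma_P^{-1}X(Y-X^\top\beta_P).
\]
Write $A=\sum_{i\le n}X_iX_i^\top$, and let $t$ be the labeled OLS estimate, of minimum norm if $A$ is singular.

Fix $B<\infty$ and a measurable function $\sigma:\mathcal X\to(0,B/2]$. The model $\mathcal P$ consists of the laws for which, for some $\gamma\in\R^d$, almost surely
\begin{equation}\label{eq:model}
 \Var(Y\mid X)\ge\sigma(X)^2,\qquad E\{|Y-X^\top\gamma|^3\mid X\}\le B^3 .
\end{equation}
The estimator may use $\sigma$ and $B$, which can be arbitrarily loose. The vector $\gamma$ is unknown and unrestricted, and there is no condition on $F$. Within these bounds the model allows nonlinear means, heteroskedasticity, skewness and discrete responses. A design is \emph{continuous} if $X$ has a Lebesgue density on $\mathcal X$. A law in $\mathcal P$ is \emph{regular} if its design is continuous and $E\|X\|^8<\infty$.

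For $c\in\R^d$, put $R_c(\wh\beta)=E\{c^\top(\wh\beta-\beta_P)\}^2\in[0,\infty]$. An estimator is \emph{safe} on a model if $R_c(\wh\beta)\le R_c(t)$ for every $c$, every $n,N$ and every law in the model.

First-order comparisons take $n\to\infty$ with $n/N\to\rho\in[0,\infty)$. For a square-integrable function $\phi(Z)\in\R^d$, consider the expansion
\begin{equation}\label{eq:expansion}
 \wh\beta=t-\frac N{n+N}(\ave_L\phi-\ave_U\phi)+o_p(n^{-1/2}),
\end{equation}
where the averages are over the labeled and unlabeled samples. It gives $\sqrt n(\wh\beta-\beta_P)$ the limiting covariance $\Var(\psi_P)-\Gamma_P(\phi)/(1+\rho)$, with gain matrix
\[
 \Gamma_P(\phi)=\Cov(\phi,\psi_P)+\Cov(\psi_P,\phi)-\Var(\phi).
\]
The gain is largest at $\phi_*=E(\psi_P\mid Z)$, since $\Gamma_P(\phi_*)-\Gamma_P(\phi)=\Var(\phi-\phi_*)$. We call an estimator \emph{efficient} at $P$ if \eqref{eq:expansion} holds with $\phi_*$. Its limiting covariance is then the usual semiparametric bound for this sampling scheme \citep{rrz,cht,ji}.

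\subsection{The exchange correction}\label{sec:exchange}

For the rest of this section, let $d\ge3$, $N\ge d$ and
\[
 n\ge n_0(d)=1+\binom{d+4}4+d\binom{d+2}2 .
\]
For smaller samples, all our estimators equal $t$ and the quantity $\kappa$ below is zero.

Place the labeled units and $d$ unlabeled units in uniformly random order. Their covariates $x_1,\dots,x_{n+d}$ form a frame, with partly unobserved responses $y$. The set $S$ of labeled positions is a uniform $n$-subset, independent of the frame and of $y$. Write $t_S$ for OLS on $S$ and $E_S$ for the average over $S$ alone.

Fix disjoint sets of positions $Q,I_0,I_1,\dots,I_d$, with $|Q|=d+1$, $|I_0|=\binom{d+4}4$ and $|I_k|=\binom{d+2}2$ for $k\ge1$. Call the frame \emph{generic} if:
\begin{itemize}
\item all $x_i$ are nonzero, and any $d$ of the covariates in $Q$ are linearly independent;
\item no nonzero polynomial on $\mathcal X$ of degree at most four vanishes at all covariates in $I_0$;
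\item for each $k\ge1$, none of degree at most two vanishes at all covariates in $I_k$.
\end{itemize}
A continuous design gives a generic frame almost surely, because each new point reduces the dimension of any nonzero space of vanishing polynomials.

On a generic frame, take a unit vector $\ell\in\R^Q$ with $\sum_{i\in Q}\ell_ix_i=0$, and define the residual contrast $s(y)=\sum_{i\in Q}\ell_iy_i$.

\begin{proposition}[Exchange weights]\label{prop:weights}
Let $d\ge3$ and let the frame be generic. For each $j\in Q$ there are vectors $\zeta_j(S)\in\R^d$, depending only on the covariates and vanishing unless $Q\setminus\{j\}\subset S$, such that
\begin{equation}\label{eq:weights}
 E_S\zeta_j(S)=0,\qquad E_S\{c^\top\zeta_j(S)\;c^\top t_S\}=\|c\|^2s(y)
\end{equation}
for all $c\in\R^d$ and all $y\in\R^{n+d}$. The solution of least Euclidean norm satisfies
\[
 \max_S\|\zeta_j(S)\|\le C_0(n\varrho)^{c_d},\qquad \varrho=1+\max_i\|x_i\|.
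\]
Here $c_d$ depends only on $d$, and $C_0$ only on the covariates in $Q\cup I_0\cup\dots\cup I_d$.
\end{proposition}

The identity is algebraic and uses no model for $y$. It reduces the comparison of all contrasts to one scalar inequality involving $d+1$ responses.

Let $u=(\ell_iy_i)_{i\in Q}$, $v=\sum_{i\in Q}\ell_i^2\sigma(x_i)^2$ and $b=C_dB^3/v$, with $C_d$ from Lemma~\ref{lem:scalar}. With $e_j$ denoting a coordinate vector, set
\[
 g(w)=\frac w{b^2+\|w\|^2}\quad(w\in\R^Q),\qquad h_j=-g_j\{u-s(y)e_j\}.
\]
The vector $u-s(y)e_j$ does not involve $y_j$. Hence $h_j$ is observed whenever $\zeta_j(S)\ne0$. Using the least-norm weights, define
\begin{equation}\label{eq:exchange}
\begin{gathered}
 \Lambda=1+\max_S\sum_{j\in Q}\|\zeta_j(S)\|^2,\qquad
 \eta=\frac v{8(d+1)\Lambda},\\
 G_{\rm E}=\eta\sum_{j\in Q}h_j\zeta_j(S),\qquad
 \kappa=\frac{\eta v}{2\max\{b^2,\max_{i\in Q}\|x_i\|^2\}}.
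\end{gathered}
\end{equation}
On other frames put $G_{\rm E}=0$ and $\kappa=0$. The exchange estimator $\wh\beta_{\rm E}$ is the average of $t-G_{\rm E}$ over all orderings. The observable quantity $\kappa$ measures its guaranteed gain.

\subsection{Validation and the combined estimator}\label{sec:validation}

Put $m=\lfloor n/\log n\rfloor$. Split the labeled units by index into sets $S_1,S_2,S_3$ of sizes $m,m,n-2m$, and let $S_4$ be the unlabeled units. We call $S_1\cup S_2$ the pilot. Any measurable learner may be applied to $S_1$ to produce a function $\wh\phi(Z)\in\R^d$. For an integer $K\ge1$, let $\phi_n$ be its pointwise projection onto the ball of radius $K$.

The matrix $\Gamma_P(\phi_n)$ is a polynomial in $\Sigma_P^{-1}$ and the mean of
\[
 \xi=(\phi_n,\ \phi_n\otimes\phi_n,\ XY,\ \phi_n\otimes XY,\ \phi_n\otimes X\otimes X).
\]
Define $\wh\Gamma$ by two substitutions in this polynomial. Replace $\Sigma_P$ by the average of $XX^\top$ over all $n+N$ units. Replace $E\xi$ by the $S_2$ average of $\xi$, with each coordinate clipped to $[-n^{1/8},n^{1/8}]$. Let $\bar\kappa$ be the average of $\kappa$ over all ordered selections of $n+d$ pooled units, so that $E\bar\kappa=E\kappa$. Set $\chi=1$ if all of the following hold, and $\chi=0$ otherwise:
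\begin{enumerate}
\item[(V1)] $\bar\kappa\ge e^{-\sqrt n}$.
\item[(V2)] Over all units, $\ave\|X\|^8\le K$ and $\ave XX^\top\succeq I/K$.
\item[(V3)] Over the pilot, $\ave(\|X\|^8+Y^2)\le K$ and $\ave XX^\top\succeq I/K$.
\item[(V4)] $\wh\Gamma\succeq I/K$.
\end{enumerate}
The validated estimator and the final estimator are
\begin{equation}\label{eq:final}
\begin{gathered}
 \wh\beta_{\rm V}=t-\chi G_{\rm V},\qquad G_{\rm V}=\ave_{S_3}\phi_n-\ave_{S_3\cup S_4}\phi_n,\\
 \wh\beta=n^{-1}\wh\beta_{\rm E}+(1-n^{-1})\wh\beta_{\rm V}.
\end{gathered}
\end{equation}
We use $K=K_n$, the largest integer with $n(K)\le n$, where $n(K)$ is the deterministic threshold in Proposition~\ref{prop:validation}. If there is none, set $\chi=0$. The sequence $K_n$ tends to infinity and depends only on $d$ and $B$.

\section{Finite-Sample Risk and Asymptotic Efficiency}\label{sec:theory}

\subsection{Improvement for every contrast}

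\begin{theorem}[Finite-sample dominance under misspecification]\label{thm:safe}
Let $d\ge3$. For every learner, every $n,N\ge1$ and every $P\in\mathcal P$, the estimator \eqref{eq:final} satisfies $E(\wh\beta-t)=0$ and
\begin{equation}\label{eq:safe}
 R_c(\wh\beta)+\frac{E\kappa}{2n(1+\|\gamma\|^2)}\|c\|^2\le R_c(t)\qquad\text{for all }c\in\R^d,
\end{equation}
with $\gamma$ as in \eqref{eq:model}. Thus $\wh\beta$ is safe on $\mathcal P$. If the design is continuous, $n\ge n_0(d)$ and $N\ge d$, then $R_c(\wh\beta)<R_c(t)$ for every $c\ne0$ with $R_c(t)<\infty$.
\end{theorem}

When OLS has finite variance, $\wh\beta$ therefore has the same bias and a covariance matrix that is no larger in the Loewner order. For a unit contrast, the exchange step gains at least $E\kappa/(1+\|\gamma\|^2)$. The validation step can lose only on an event of very small probability, and (V1) keeps its expected loss below a small fraction of that gain. Supplementary Section~\ref{supp:risk} proves both bounds.

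\subsection{The first-order limit}

\begin{theorem}[Efficiency of the safe estimator]\label{thm:efficient}
Let $d\ge3$, let $P\in\mathcal P$ be regular, and let $n/N\to\rho\in[0,\infty)$. Suppose $\|\wh\phi-\phi\|_{L^2(P)}\to_p0$ for some $\phi\in L^2(P)$ with either $\Gamma_P(\phi)\succ0$ or $\phi=0$. Then $\wh\beta$ has the expansion \eqref{eq:expansion}. There is a single learner for which $\wh\beta$ is efficient at every regular $P\in\mathcal P$.
\end{theorem}

The learner in the last statement is a nearest-neighbor regression. A parametric choice is also possible. Let $h=X(X^\top\beta_P-F)$ have finite positive definite covariance, and estimate $\phi=\Cov(\psi_P,h)\Var(h)^{-1}h$ by sample moments. If $\Cov(\psi_P,h)$ is nonsingular or zero, $\wh\beta$ then has the regular first-order expansion of CC-PPI. Supplementary Section~\ref{supp:first} proves the theorem.

\section{Limits of Finite-Sample Improvement}\label{sec:limits}

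\subsection{One or two coefficients}

\begin{theorem}[No improvement in low dimension]\label{thm:low}
Let $d\le2$. Fix $n,N$ and a law of $Z$ with $E\|A^{-1}\|^2<\infty$. Consider the laws $Y=X^\top\beta+(B/2)\epsilon$, $\beta\in\R^d$, with $\epsilon$ standard normal and independent of $Z$. If an estimator of $c^\top\beta$ has mean squared error at most that of $c^\top t$ under all these laws, then it equals $c^\top t$ almost surely under every law with this $Z$ marginal and a conditional Lebesgue density for $Y$.
\end{theorem}

This is a standard admissibility argument, included to complete the characterization. Mean estimation is the case $d=1$ with an intercept.

\begin{corollary}[Dimension threshold]\label{cor:iff}
An estimator that is safe on $\mathcal P$ and efficient at every regular law in $\mathcal P$ exists if and only if $d\ge3$.
\end{corollary}

\subsection{Necessity of an upper noise bound}

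Let $\mathcal P_\infty\supset\mathcal P$ be the model that imposes only the variance condition in \eqref{eq:model}.

\begin{theorem}[Incompatibility without an upper bound]\label{thm:tails}
Let $d\ge1$ and $n/N\to\rho\in[0,\infty)$. Every estimator that is safe on $\mathcal P_\infty$ fails to be efficient at some regular law in $\mathcal P$.
\end{theorem}

Rare high-leverage points force a safe estimator to share the expectation of the OLS slope. Outliers of probability $1/n$ can then cancel a nonlinear signal while often remaining absent from the sample. The correction needed for efficiency is harmful under the contaminated law. Supplementary Section~\ref{supp:limits} gives the proofs.

\section{Discussion}

Under known noise bounds, the finite-sample cost of learning an efficient correction is unavoidable for a mean and avoidable for a regression with three or more coefficients. The difference comes from the dependence of least squares on which covariate rows received labels. That dependence can be used without a correct model and without trading one contrast against another.

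The construction is not tuned for applications. The gain in \eqref{eq:safe} is small, we have not evaluated the thresholds $n(K)$, and the averages over orderings are expensive to compute. The finite-sample guarantee concerns squared error and does not cover confidence intervals. We do not know whether the lower variance bound can be removed, or whether a similar theorem holds for logistic projections.

\clearpage
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{supp.\arabic{section}}

\section{Construction of the exchange weights}\label{supp:weights}

Fix a generic frame and $j\in Q$, and put $T=Q\setminus\{j\}$. Let $\mathbb X$ have rows $x_i^\top$, and write $A_S=\sum_{i\in S}x_ix_i^\top$. For an $n$-set $S\supset T$, the matrix $A_S$ is invertible and $t_S=W_Sy$, where column $i$ of $W_S$ is $\mathbf 1\{i\in S\}A_S^{-1}x_i$. Let $\mathcal W$ be the linear span of these matrices. Since $W_S\mathbb X=I$,
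\begin{equation}\label{eq:total}
 L=\sum_Sa_SW_S\quad\Longrightarrow\quad L\mathbb X=\Big(\sum_Sa_S\Big)I .
\end{equation}

\subsection{The span of the least-squares maps}

\begin{lemma}[Spanning property]\label{lem:span}
Let $L$ be a $d\times(n+d)$ matrix with $L\mathbb X=0$. Suppose its columns on $T$ are $L_i=Hx_i$ for one symmetric matrix $H$. Then $L\in\mathcal W$.
\end{lemma}

\begin{proof}
\emph{Alternating sums.}
Take $r\in\{d-1,d\}$ disjoint pairs $(i_k,i_k')$ outside $T$, and put
\[
 D_k=x_{i_k}x_{i_k}^\top-x_{i_k'}x_{i_k'}^\top.
\]
Choose a set $R\supset T$ of size $n-r$ disjoint from the pairs. This is possible because the frame has $n+d\ge n+r$ units. Form
\[
 \Delta=\sum_S\pm\det(A_S)W_S\in\mathcal W,
\]
where $S$ consists of $R$ and one member of each pair, and each primed member contributes a factor $-1$ to the sign. Column $i$ of $\det(A_S)W_S$ is $\mathbf 1\{i\in S\}\adj(A_S)x_i$.

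The adjugate is a homogeneous polynomial of degree $d-1$. Its mixed difference of order $d-1$ is therefore a symmetric multilinear map $\mathcal A$ of the increments, independent of the base point, with $\mathcal A(D,\dots,D)=(d-1)!\adj D$. Its differences of order $d$ vanish. Likewise, the $d$th difference of the determinant is a multilinear form $\mathcal D$ with $\mathcal D(D,\dots,D)=d!\det D$. This gives two facts.
\begin{itemize}
\item If $r=d-1$, column $i\in T$ of $\Delta$ is $\mathcal A(D_1,\dots,D_{d-1})x_i$.
\item If $r=d$, columns $i_k$ and $i_k'$ are $\mathcal A(D_l:l\ne k)x_{i_k}$ and $-\mathcal A(D_l:l\ne k)x_{i_k'}$. All other columns vanish, and $\Delta\mathbb X=\mathcal D(D_1,\dots,D_d)I$.
\end{itemize}

\emph{Available increments.}
Let $\mathcal S_0$ be the symmetric matrices with zero $(1,1)$ entry. Suppose a symmetric $H'$ is orthogonal to all increments formed from pairs in $I_k$. Then $x^\top H'x$ is constant on $I_k$, and hence on $\mathcal X$, so $H'$ is a multiple of $e_1e_1^\top$. The span of these increments therefore contains $\mathcal S_0$.

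The space $\mathcal S_0$ contains an invertible matrix, and its adjugates span all symmetric matrices. To see the latter, fix $z\ne0$. Since $d-1\ge2$, the quotient $\R^d/\R z$ has a nondegenerate quadratic form that vanishes at the image of $e_1$. Its lift is a matrix in $\mathcal S_0$ with kernel $\R z$, whose adjugate is a nonzero multiple of $zz^\top$.

By multilinearity, $\mathcal W$ contains the following matrices.
\begin{enumerate}
\item[(a)] For any symmetric $H$, a matrix with columns $Hx_i$ on $T$. Use $r=d-1$ and one pair from each of $I_1,\dots,I_{d-1}$.
\item[(b)] A matrix $L'$ that vanishes on $T$ and has $L'\mathbb X=I$. Use $r=d$ and one pair from each of $I_1,\dots,I_d$.
\item[(c)] The matrix with columns $\lambda_lH'x_l$, where $H'$ is symmetric and $\lambda$ is supported on $I_0\cup\{i\}$ for some $i\notin T$, with
\begin{equation}\label{eq:lambda}
 \sum_l\lambda_l=0,\qquad\sum_l\lambda_lx_lx_l^\top=0 .
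\end{equation}
\end{enumerate}
For (c), use $r=d$ and take the first $d-1$ pairs from $d-1$ of the sets $I_1,\dots,I_d$ that do not contain $i$. Write $\lambda$ as a combination of differences of coordinate vectors on $I_0\cup\{i\}$, and form the same combination over the last pair. The columns in the first $d-1$ pairs are linear in $D_d$, so they cancel by \eqref{eq:lambda}. The remaining columns are $\lambda_l\mathcal A(D_1,\dots,D_{d-1})x_l$. Combining choices of the first pairs gives any $H'$. Every matrix in (c) annihilates $\mathbb X$.

\emph{Reduction to $I_0$.}
By (a), (b) and \eqref{eq:total}, we may subtract an element of $\mathcal W$ from $L$ so that the result vanishes on $T$ and still annihilates $\mathbb X$. Let $i\notin T\cup I_0$. Genericity places $(1,x_ix_i^\top)$ in the span of $\{(1,x_lx_l^\top):l\in I_0\}$, so \eqref{eq:lambda} has a solution with $\lambda_i=1$. Since $x_i\ne0$, any vector $a$ equals $H'x_i$ for a symmetric $H'$ with $\|H'\|\le3\|a\|/\|x_i\|$. Thus (c) removes column $i$ and otherwise changes only columns in $I_0$. It remains to treat matrices supported on $I_0$ that annihilate $\mathbb X$.

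\emph{Matrices supported on $I_0$.}
Suppose vectors $(c_l)_{l\in I_0}$ are orthogonal to all matrices in (c) with $\lambda$ supported on $I_0$. For each symmetric $H'$, the values $c_l^\top H'x_l$ then equal a constant plus a quadratic form in $x_l$. Both can be chosen linear in $H'$. Taking $H'=zz^\top$ gives
\[
 (z^\top c_l)(z^\top x_l)=q(x_l,z)+q_0(z)\qquad(l\in I_0,\ z\in\R^d),
\]
where $q$ is a quadratic form in each argument and $q_0$ is a quadratic form. With an intercept, absorb $q_0$ into $q$, so that $q_0=0$.

For any skew matrix $\Omega$, the polynomial $q(x,\Omega x)+q_0(\Omega x)$ has degree at most four and vanishes on $I_0$. It therefore vanishes on $\mathcal X$, and each of its two homogeneous parts vanishes on $\R^d$. For $x\ne0$, the vectors $\Omega x$ fill $x^\perp$. Hence $q_0=0$, and $q(x,z)=0$ whenever $z^\top x=0$.

Let $x^{(1)},z^{(1)}$ denote first coordinates. Divide $(x^{(1)})^2q$ by $z^\top x$ as a polynomial in $z^{(1)}$. The remainder is free of $z^{(1)}$ and vanishes whenever $x^{(1)}\ne0$, so it is zero. Since $z^\top x$ and $x^{(1)}$ are coprime, $z^\top x$ divides $q$. Comparing degrees gives $q(x,z)=(z^\top x)(z^\top\Theta x)$ for a matrix $\Theta$. Thus $c_l=\Theta x_l$ on $I_0$. Such a family is orthogonal to every matrix with $\sum_{l\in I_0}L_lx_l^\top=0$, and linear duality completes the proof.
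\end{proof}

\subsection{Proof of Proposition~\ref{prop:weights}}

Choose $\nu$ with $\nu^\top x_i=\ell_i$ for $i\in T$. For $a=1,\dots,d$, define $L^a$ by
\[
 L^ay=s(y)e_a+(\nu e_a^\top-\nu_aI)A_T(t_T-t_{I_0}),
\]
where $t_T$ and $t_{I_0}$ are the OLS fits on $T$ and $I_0$. Then $L^a\mathbb X=0$. For $i\in T$, column $i$ is
\[
 (e_a\nu^\top+\nu e_a^\top-\nu_aI)x_i ,
\]
and the matrix in parentheses is symmetric. (This step follows the usual formula for Christoffel symbols.) Lemma~\ref{lem:span} gives $L^a=\sum_Sa_S^{(a)}W_S$, with $\sum_Sa^{(a)}_S=0$ by \eqref{eq:total}. Let the $a$th coordinate of $\zeta_j(S)$ be $\binom{n+d}da_S^{(a)}$. Then
\[
 E_S\{c^\top\zeta_j(S)\;c^\top t_S\}=\sum_ac_a\,c^\top L^ay=\|c\|^2s(y),
\]
because $\sum_ac_a\,c^\top(\nu e_a^\top-\nu_aI)=(c^\top\nu)c^\top-(c^\top\nu)c^\top=0$.

For the size bound, call a quantity moderate if it is at most $C_0(n\varrho)^{c_d}$ for constants of the stated kind. The matrices $L^a$ are supported on $Q\cup I_0$ and depend only on those covariates. The coefficients that express a symmetric matrix through $\mathcal A$, and those used in (b), come from fixed linear systems on $I_1,\dots,I_d$. Each alternating sum has at most $2^d$ terms, with $\det A_S\le(n\varrho^2)^d$ and $\|\adj A_S\|\le(n\varrho^2)^{d-1}$.

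After the subtractions (a) and (b), the norm of column $i$ is therefore at most a moderate multiple of $\|x_i\|$. Each of the at most $n$ eliminations uses a moderate $H'$ and a vector $\lambda$ of norm at most $C_0\varrho^2$. The last step solves a fixed linear system on $I_0$ with a moderate right side. Hence $\sum_S|a_S^{(a)}|$ is moderate, and so is $\binom{n+d}d$. The least-norm solution of the linear equations \eqref{eq:weights} inherits this bound and is measurable in the covariates.\qed

\section{Finite-sample risk analysis}\label{supp:risk}

\subsection{The gain from exchange}

\begin{lemma}[Discrete Stein inequality]\label{lem:scalar}
Let $d\ge3$ and $P\in\mathcal P$, and condition on a generic frame. Put $\theta=(\ell_ix_i^\top\gamma)_{i\in Q}$ and $D=b^2+\|\theta\|^2$. There is a constant $C_d\ge1$ such that, for $b=C_dB^3/v$,
\[
 E\Big\{s(y)\sum_{j\in Q}h_j\Big\}\ge\frac v{2D},\qquad E\sum_{j\in Q}h_j^2\le\frac{4(d+1)}D .
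\]
\end{lemma}

\begin{proof}
Write $u=\theta+\varepsilon$ and $s=s(y)$. Then $\mathbf 1^\top\theta=0$ and $s=\mathbf 1^\top\varepsilon$. The responses are conditionally independent, so $Es^2\ge v$. Since $\sum\ell_i^2=1$, Jensen's inequality gives $E\|\varepsilon\|^3\le B^3$. We do not assume that $\varepsilon$ has mean zero.

For all $\delta$,
\begin{equation}\label{eq:taylor}
 \|g(\theta+\delta)-g(\theta)-\nabla g(\theta)\delta\|\le C\|\delta\|^2/(bD).
\end{equation}
Indeed, if $\|\delta\|\le\sqrt D/2$, the second derivative of $g$ is at most $CD^{-3/2}$ along the segment. Otherwise use $\|g\|\le1/(2b)$ and $\|\nabla g(\theta)\|\le1/D$.

Apply \eqref{eq:taylor} with $\delta_j=\varepsilon-se_j$, for which $\|\delta_j\|\le(1+\sqrt{d+1})\|\varepsilon\|$. The constant terms cancel because $\sum_jg_j(\theta)=\mathbf 1^\top\theta/D=0$. Since $\nabla g(\theta)=I/D-2\theta\theta^\top/D^2$, the linear terms sum to
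\[
 \sum_je_j^\top\nabla g(\theta)\delta_j=\mathbf 1^\top\nabla g(\theta)\varepsilon-s\tr\nabla g(\theta)
 =-\frac sD\Big(d-\frac{2\|\theta\|^2}D\Big).
\]
Consequently
\[
 E\Big(s\sum_jh_j\Big)\ge\frac{(d-2)v-C'_dB^3/b}D ,
\]
which is at least $v/(2D)$ for large $C_d$.

For the second bound, $\sqrt D\le(b^2+\|\theta+\delta_j\|^2)^{1/2}(1+\|\delta_j\|/b)$. Hence $h_j^2\le(1+\|\delta_j\|/b)^2/D$. As $v\le B^2$, we have $b\ge C_dB$, and it suffices to take $C_d\ge1+\sqrt{d+1}$.
\end{proof}

Given the frame and all responses, \eqref{eq:weights} gives $E_SG_{\rm E}=0$ and
\[
 E_S(c^\top G_{\rm E}\,c^\top t_S)=\eta\|c\|^2s(y)\sum_jh_j .
\]
Also $\|G_{\rm E}\|^2\le\eta^2\Lambda\sum_jh_j^2$. Conditional on a generic frame, subtracting $G_{\rm E}$ thus changes the risk of a unit contrast by at most
\[
 \frac{4(d+1)\eta^2\Lambda-\eta v}D=-\frac{\eta v}{2D}\le-\frac\kappa{1+\|\gamma\|^2}.
\]
The bound $|h_j|\le1/(2b)$ gives $\|G_{\rm E}\|\le v/b\le B$. Averaging over orderings cannot increase a convex loss. Therefore
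\begin{equation}\label{eq:gain}
\begin{gathered}
 E(\wh\beta_{\rm E}-t)=0,\qquad\|\wh\beta_{\rm E}-t\|\le B,\\
 R_c(\wh\beta_{\rm E})+\frac{\|c\|^2E\kappa}{1+\|\gamma\|^2}\le R_c(t).
\end{gathered}
\end{equation}

\subsection{The cost of validation}

\begin{proposition}[Uniform validation bound]\label{prop:validation}
There is an increasing sequence $n(K)\ge\max\{n_0(d),e^{K^3}\}$, depending only on $d$ and $B$, with the following property. For all $n\ge n(K)$, $N\ge d$, $P\in\mathcal P$ and all learners, the level-$K$ estimator satisfies $E(\wh\beta_{\rm V}-t)=0$ and
\[
 R_c(\wh\beta_{\rm V})\le R_c(t)+e^{-\sqrt n}\frac{\|c\|^2E\kappa}{1+\|\gamma\|^2}.
\]
\end{proposition}

\begin{proof}
Put $M=n+N$ and $k=n-2m$. Represent the data by $M$ iid observations $O_i=(X_i,F_i,Y_i)$ and an independent uniform partition into $S_1,\dots,S_4$. Let $\mathcal F=\sigma(X_1,\dots,X_M)$, and let $\mathcal G$ also contain $S_1,S_2$ and the pilot observations. Events (V1) and (V2) belong to $\mathcal F$. The indicator $\chi$ and the function $\phi_n$ are $\mathcal G$-measurable.

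Write $G=G_{\rm V}$. Then $E(G\mid\mathcal G)=0$ and $\|G\|\le2K$. The change in risk is $E(\chi\,c^\top\Xi c)$, where
\[
 \Xi=E(GG^\top-Gt^\top-tG^\top\mid\mathcal G).
\]
We show that, on (V2) and for large $n$,
\begin{equation}\label{eq:cost}
 E(\chi\Xi\mid\mathcal F)\preceq\frac{e^{-2\sqrt n}}{1+\|\gamma\|^2}I .
\end{equation}
This suffices, since $\chi=0$ unless (V1) holds and $e^{-\sqrt n}\mathbf 1\{\text{(V1)}\}\le\bar\kappa$. Below, constants and $o(1)$ terms depend only on $K,d,B$. On (V3), the Gram matrix of any set containing the pilot has an inverse of norm at most $K/(2m)\le C(\log n)/n$.

\emph{Large $\gamma$.}
Condition on the covariates and the partition, and suppose the covariate bounds in (V3) hold. By the Paley--Zygmund inequality there is $a>0$ such that at least $2am$ pilot units have $|X_i^\top\gamma|\ge a\|\gamma\|$. Let $\|\gamma\|>K'$, where $K'\ge\max(K,3)$ is a sufficiently large constant. If the pilot average of $Y^2$ is at most $K$, at most $am$ pilot units have $|Y_i|\ge a\|\gamma\|/2$. Thus (V3) requires $|Y_i-X_i^\top\gamma|\ge a\|\gamma\|/2$ for at least $am$ pilot units. By conditional independence and \eqref{eq:model}, this has probability at most
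\[
 2^{2m}\{2B/(a\|\gamma\|)\}^{3am}\le\|\gamma\|^{-am}.
\]
On (V2) and (V3), the inverse bound gives $E(\|t\|\mid\mathcal G)\le C(1+\|\gamma\|)\log n$, and the same type of bound holds for $\|\Xi\|$. Since $m/\sqrt n\to\infty$, inequality \eqref{eq:cost} follows uniformly in $\|\gamma\|>K'$.

\emph{Accuracy of $\wh\Gamma$.}
From now on $\|\gamma\|\le K'$. Let $\bar P=M^{-1}\sum_iP(\,\cdot\mid X=X_i)$, and write $\bar\Sigma,\bar\beta,\bar\psi$ for its Gram matrix, projection and influence function. The matrix $\bar\Sigma$ is the observed pooled Gram average. On (V2), the quantities $\|\bar\Sigma^{-1}\|$, $\|\bar\beta\|$, $E_{\bar P}\|\bar\psi\|^2$ and $E_{\bar P}\|\xi\|^2$ are bounded by $C$, with $\phi_n$ held fixed in the last expectation.

Condition on $\mathcal F$, on $S_1$ and on its observations. The clipped $S_2$ average of $\xi$ has mean $E_{\bar P}\xi+o(1)$. Indeed, clipping contributes $O(n^{-1/8})$, and omitting $S_1$ contributes $O(\sqrt{m/M})$ by Cauchy--Schwarz.

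Hoeffding's inequality states that an average of $m$ variables in $[-\tau,\tau]$ deviates from its mean by more than $x$ with probability at most $2e^{-mx^2/(2\tau^2)}$. It holds for independent variables and for sampling without replacement \citep{hoeffding}. Apply it first to the sampled conditional means given $X_i$, and then to the observations given $S_2$. With $\tau=n^{1/8}$, we obtain for large $n$
\begin{equation}\label{eq:accuracy}
 P\{\|\wh\Gamma-\Gamma_{\bar P}(\phi_n)\|>1/(2K)\mid\mathcal F\}\le e^{-n^{2/3}}.
\end{equation}

\emph{The conditional risk.}
Condition on $\mathcal G$, assuming (V2) and (V3). Draw $i$ uniformly from $S_3$ and $j$ uniformly from $S_4$, and put $\vartheta=N/(k+N)$. Then $G$ is $\vartheta$ times the average of $\phi_n(Z_i)-\phi_n(Z_j)$ over these draws. Given $S_3\setminus\{i\}$ and all observations, the pair $(i,j)$ is exchangeable. If $t_{-i}$ is OLS without unit $i$, it follows that
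\begin{align*}
 E(Gt^\top\mid\mathcal G)&=\vartheta E[\{\phi_n(Z_i)-\phi_n(Z_j)\}(t-t_{-i})^\top\mid\mathcal G],\\
 E(GG^\top\mid\mathcal G)&=\frac\vartheta kE[\{\phi_n(Z_i)-\phi_n(Z_j)\}\phi_n(Z_i)^\top\mid\mathcal G].
\end{align*}
The update formula $t-t_{-i}=A^{-1}X_i(Y_i-X_i^\top t_{-i})$ gives
\begin{equation}\label{eq:update}
 n(t-t_{-i})-\bar\psi(O_i)=(nA^{-1}-\bar\Sigma^{-1})X_i(Y_i-X_i^\top\bar\beta)
 -nA^{-1}X_iX_i^\top(t_{-i}-\bar\beta).
\end{equation}

Let $A_{-i}=A-X_iX_i^\top$. By (V3), the pilot contributes $O(m/n)$ to $A/n$ and to $A_{-i}/n$. The other labeled units form a simple random sample, so both matrices have mean $\bar\Sigma+o(1)$ and entrywise variance $O(1/n)$. Chebyshev's inequality and the deterministic bound $C\log n$ show that $nA^{-1}-\bar\Sigma^{-1}$ and $nA_{-i}^{-1}-\bar\Sigma^{-1}$ are $o(1)$ in $L^8$.

The same mean and variance calculation shows that
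\[
 q_n=n^{-1}\sum_{l\text{ labeled},\ l\ne i}X_l(Y_l-X_l^\top\bar\beta)
\]
is $o(1)$ in $L^2$. Moreover $t_{-i}-\bar\beta=nA_{-i}^{-1}q_n$, and $\|X_i\|^2$ is bounded in $L^4$. H\"older's inequality with exponents $8,4,8,2$ makes the last term of \eqref{eq:update} $o(1)$ in $L^1$. Cauchy--Schwarz handles the other term.

The pair $(i,j)$ is uniform over distinct indices outside the pilot, which excludes a fraction $O(m/M)$ of all pairs. By Cauchy--Schwarz, we may replace the law of $(O_i,O_j)$ by $\bar P\otimes\bar P$ at cost $o(1)$. Hence
\[
 \Xi=\frac\vartheta n\{-\Gamma_{\bar P}(\phi_n)+o(1)\}.
\]
If $\chi=1$ and the event in \eqref{eq:accuracy} does not occur, then $\Gamma_{\bar P}(\phi_n)\succeq I/(2K)$, so $\Xi\preceq0$ for large $n$. In all cases $\chi\|\Xi\|\le C$. Thus $E(\chi\Xi\mid\mathcal F)\preceq Ce^{-n^{2/3}}I$, which proves \eqref{eq:cost} for $\|\gamma\|\le K'$.

Choose $n(K)$ so that all these statements, including \eqref{eq:accuracy}, hold for $n\ge n(K)$.
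\end{proof}

\subsection{Proof of Theorem~\ref{thm:safe}}

For $n<n_0(d)$ or $N<d$ there is nothing to prove. Otherwise $e^{-\sqrt n}\le1/(2n)$. Convexity gives
\[
 R_c(\wh\beta)\le n^{-1}R_c(\wh\beta_{\rm E})+(1-n^{-1})R_c(\wh\beta_{\rm V}).
\]
Inserting \eqref{eq:gain} and Proposition~\ref{prop:validation} proves \eqref{eq:safe}. Both corrections are bounded and have mean zero. For a continuous design, $\kappa>0$ almost surely.\qed

\section{First-order theory}\label{supp:first}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
In \eqref{eq:exchange}, the quantities $v$, $b$, $\max_{i\in Q}\|x_i\|$ and the constant $C_0$ depend on a fixed number of iid rows. They are positive and finite almost surely, and $\varrho=O_p(n^{1/2})$. Proposition~\ref{prop:weights} shows that $1/\kappa=O_p(n^c)$ for some $c$. The fraction of ordered selections with $\kappa<2e^{-\sqrt n}$ therefore has expectation tending to zero, so (V1) holds with probability tending to one. Conditions (V2) and (V3) do so by the law of large numbers, because $K_n\to\infty$.

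Projection onto a ball is nonexpansive, so $\|\phi_n-\phi\|_{L^2(P)}\to_p0$. We also have $E_{\bar P}\|\phi_n-\phi\|^2\to_p0$. For units outside $S_1$, this follows from their independence of $\phi_n$ and Markov's inequality. Units in $S_1$ contribute $O_p(K_n^2m/n)=o_p(1)$, since $K_n^3\le\log n$. Cauchy--Schwarz and the law of large numbers give $\Gamma_{\bar P}(\phi_n)\to_p\Gamma_P(\phi)$.

Eventually $\|\gamma\|\le K_n$, so \eqref{eq:accuracy} applies and $\wh\Gamma\to_p\Gamma_P(\phi)$. If this limit is positive definite, then $P(\chi=1)\to1$.

Given $S_1$, replacing $\phi_n$ by $\phi$ changes $\sqrt nG_{\rm V}$ by a centered variable with second moment at most $(n/k)\|\phi_n-\phi\|^2_{L^2(P)}$. As $m/n\to0$,
\[
 G_{\rm V}=\frac N{n+N}(\ave_L\phi-\ave_U\phi)+o_p(n^{-1/2}).
\]
If $\phi=0$, this is $o_p(n^{-1/2})$ whatever the value of $\chi$. The exchange correction contributes at most $B/n$ to $\wh\beta$, by \eqref{eq:gain}. This proves \eqref{eq:expansion}.

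For the last assertion, use the theorem of \citet{stone}: nearest-neighbor regression with $k_m\to\infty$ neighbors, $k_m/m\to0$ and his treatment of ties is consistent in $L^2$ for every square-integrable response and every law of a Euclidean regressor. Apply it on $S_1$ to the coordinates of $XY$, with regressor $Z$, to obtain $\wh q$. With $\wh\Sigma_1$ and $t_1$ the Gram average and OLS fit on $S_1$, put
\[
 \wh\phi(Z)=\wh\Sigma_1^{-1}\{\wh q(Z)-XX^\top t_1\},
\]
or zero if $\wh\Sigma_1$ is singular. At every regular law this converges to $\phi_*=\Sigma_P^{-1}Xr(Z)$, where $r(Z)=E(Y\mid Z)-X^\top\beta_P$. Finally,
\[
 \Gamma_P(\phi_*)=\Sigma_P^{-1}E\{XX^\top r(Z)^2\}\Sigma_P^{-1}.
\]
For a continuous design, $P(c^\top X=0)=0$ for every $c\ne0$. Hence either $\phi_*=0$ or $\Gamma_P(\phi_*)\succ0$.
\end{proof}

\section{Impossibility results}\label{supp:limits}

We use the \emph{cube design}, in which the nonconstant coordinates of $X$ are independent and uniform on $[-1,1]$. There is $n_1$ such that
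\begin{equation}\label{eq:inverse}
 \sup_{n\ge n_1}E\|nA^{-1}\|^4<\infty .
\end{equation}
Indeed, the determinant of $d$ rows is a nonzero polynomial in uniform variables, so its absolute value is below $x$ with probability at most $Cx^a$, for some $a>0$. The smallest eigenvalue of $A$ is at least a constant times the square of each such determinant. A fixed number of disjoint blocks therefore gives a finite fourth inverse moment. Convexity of $A\mapsto\|A^{-1}\|^4$, applied to disjoint groups of $n_1$ rows, gives \eqref{eq:inverse}.

\subsection{Proof of Theorem~\ref{thm:low} and Corollary~\ref{cor:iff}}

Put $\tau=B/2$ and write the estimator as $c^\top t+\Delta$. The risk inequality implies that $E_\beta\Delta^2$ is bounded in $\beta$ and that
\[
 E_\beta\Delta^2\le-2E_\beta\{\Delta\,c^\top(t-\beta)\}.
\]
The conditional density $p_\beta$ of the responses satisfies $c^\top(t-\beta)p_\beta=\tau^2(A^{-1}c)^\top\nabla_\beta p_\beta$. Let $w$ be Lipschitz with compact support, and put $J=\int w^2E_\beta\Delta^2\,d\beta$. Integration by parts and Cauchy--Schwarz give
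\[
 J\le4\tau^2\int w\,E_\beta\{\Delta(A^{-1}c)^\top\nabla w\}\,d\beta
 \le4\tau^2\Big(J\;E\|A^{-1}c\|^2\int\|\nabla w\|^2\Big)^{1/2}.
\]
For $d=1$ take $w=\min\{1,(2-|\beta|/a)_+\}$, and for $d=2$ take $w=\min\{1,(1-\log\|\beta\|/\log a)_+\}$. These functions equal one on the unit ball, and $\int\|\nabla w\|^2\to0$ as $a\to\infty$. Thus $E_\beta\Delta^2=0$ for some $\beta$. Since $p_\beta>0$, almost every realization of the covariates and predictions has $\Delta=0$ for Lebesgue-almost all responses. This proves the theorem.

For the corollary, sufficiency follows from Theorems~\ref{thm:safe} and~\ref{thm:efficient}. For $d\le2$, take the cube design and an independent uniform sign $F$. The Gaussian laws in Theorem~\ref{thm:low} belong to $\mathcal P$, and so does the regular law $Y=BF/4+(B/2)\epsilon$. Under the latter law, a safe estimator equals $t$ almost surely for $n\ge n_1$. It is not efficient there, because $\Var(\phi_*)\ne0$.\qed

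\subsection{Proof of Theorem~\ref{thm:tails}}

Corollary~\ref{cor:iff} covers $d\le2$, so let $d\ge3$. Let $\delta$ be the last coordinate of a safe estimator, put $G=t_d-\delta$, and take $n>2n_1$. Throughout, $\varepsilon$ equals $\pm3B/4$ with equal probabilities, independently of $X$.

\emph{Safety forces equality of means.}
Let $P'\in\mathcal P_\infty$ have the cube design and bounded $Y$. Fix $b\in\R$, $L\ge1$ and $\alpha\in(0,1)$. Contaminate $P'$ with probability $\alpha$ as follows: draw $X$ from the cube design, multiply its last coordinate by $L$, and set $Y=bX_d+\varepsilon$ and $F=0$. The mixture belongs to $\mathcal P_\infty$, and $|Y-bX_d|\le C$ with $C$ independent of $L$ and $\alpha$.

Let $\beta$ be the projection under the mixture. Then $E\{X^\top(\beta-be_d)\}^2\le C^2$, which gives $(\beta_d-b)^2\le C'/(\alpha L^2)$. In every sample,
\[
 (t_d-b)^2\le(A^{-1})_{dd}\sum_i(Y_i-bX_{id})^2 .
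\]
At least half of the rows come from one mixture component. By \eqref{eq:inverse}, the expectation of the right side given the component indicators is bounded uniformly in $L$. Separating the event of no contamination in the safety inequality gives, for large $L$,
\[
 (1-\alpha)^{n+N}E_{P'}(\delta-\beta_d)^2\le E_{P'}(t_d-\beta_d)^2+C''n\alpha .
\]
Let $L\to\infty$ and then $\alpha\to0$. We obtain $E_{P'}(\delta-b)^2\le E_{P'}(t_d-b)^2$ for every $b$. Letting $b\to\pm\infty$ yields
\begin{equation}\label{eq:samemean}
 E_{P'}G=0 .
\end{equation}

\emph{A signal cancelled by outliers.}
Fix a small $p>0$ and let $\mathcal E=\{x_d>1-2p\}$, which has probability $p$ under the cube design. Define the regular law $P_0\in\mathcal P$ by
\[
 F=(B/4)\mathbf 1_{\mathcal E}(X),\qquad Y=F+\varepsilon .
\]
For $np>1$, define $P_n$ by subtracting $npB/4$ from $Y$ with conditional probability $\mathbf 1_{\mathcal E}(X)/(np)$, independently of $\varepsilon$. Under $P_n$, we have $E(Y\mid X)=0$, $\Var(Y\mid X)\ge9B^2/16$ and $EY^2\le C(1+np^2)$. Constants below do not depend on $n$ or $p$.

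Under $P_n$ the last coordinate of the influence function is $\psi=3X_dY$. It is bounded and has conditional mean zero. For small $|\tau|$, the law $(1+\tau\psi)P_n$ has the same $Z$ marginal and belongs to $\mathcal P_\infty$. Differentiating \eqref{eq:samemean} along this family gives $E_{P_n}(G\ave_L\psi)=0$. Safety at $P_n$, where the target is zero, now gives
\[
 E_{P_n}G^2\le2E_{P_n}(Gt_d)=2E_{P_n}\{G(t_d-\ave_L\psi)\}.
\]
Hence $E_{P_n}G^2\le4E_{P_n}(t_d-\ave_L\psi)^2$.

With $\Sigma$ the Gram matrix of the cube design,
\[
 t_d-\ave_L\psi=\sum_ie_d^\top(A^{-1}-\Sigma^{-1}/n)X_iY_i ,
\]
and the summands are uncorrelated given the covariates. We have $\|A^{-1}-\Sigma^{-1}/n\|\le C\|A_{-i}^{-1}\|\,\|A/n-\Sigma\|$. Boundedness of $X$, inequality \eqref{eq:inverse} and Cauchy--Schwarz show that its second moment given $X_i$ is at most $Cn^{-3}$. Thus
\begin{equation}\label{eq:upper}
 \limsup_nnE_{P_n}G^2\le\limsup_nC(1+np^2)/n=Cp^2 .
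\end{equation}

\emph{Contradiction with efficiency.}
Suppose the estimator is efficient at $P_0$. Then $\sqrt nG\Rightarrow N\{0,V/(1+\rho)\}$ under $P_0$, where
\[
 V=E\{9X_d^2(F-X^\top\beta_{P_0})^2\}\ge c_0p
\]
for a constant $c_0>0$ and all small $p$, because $\beta_{P_0}=O(p)$. Given the covariates, the labeled sample from $P_n$ contains no outlier with probability
\[
 \{1-1/(np)\}^{\#\{i\le n:\,X_i\in\mathcal E\}}\to_pe^{-1}.
\]
On that event the responses have their $P_0$ law. The unlabeled sample has the same law under $P_0$ and $P_n$. Fatou's lemma therefore gives
\[
 \liminf_nnE_{P_n}G^2\ge\frac{c_0p}{e(1+\rho)} .
\]
For small $p$ this contradicts \eqref{eq:upper}.\qed

\end{document}
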